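# Sharp Bounds for Subsampling Smoothed Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smoothed halfspace gives each point a value that rises from 0 to 1 across a band of width about $w$. We ask how large an unweighted $\varepsilon$-sample for these ranges must be when the points lie in a cube of side $\ell\ge w$ in $\mathbb R^d$. For the triangle, Epanechnikov and Gaussian kernels we determine the answer up to a constant factor, jointly in $\varepsilon$ and $\ell/w$, in every fixed dimension $d\ge2$ but one. In the remaining dimension, which is 3 for the first two kernels and 5 for the Gaussian, the upper and lower bounds differ by a factor $O(\sqrt{\log\log(1/\varepsilon)})$.

## 1 Introduction

This paper studies how far a point set can be thinned when it will only be queried by halfspaces with a blurred boundary. Phillips and Zheng [PZ15] introduced these ranges and showed that the blur can make samples smaller. We ask exactly how much it helps, with situations such as these in mind.

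- **(S1)** Locations are known only to within distance $w$, and a query asks what fraction of them lie on one side of a line or plane. How many locations must be stored?
- **(S2)** A soft linear classifier is evaluated on a subset of the data, by software that cannot attach weights to examples. Does the lack of weights force a larger subset?
- **(S3)** The data lie in clusters that are far apart, and the smoothing width is chosen only after the sample has been taken. Can one small sample serve every width?

Discrepancy is the usual route to such questions. One colors the points with two colors so that every range is nearly balanced, and keeps one color class. Put $L=\ell/w$. By coloring the pairs of a min-cost matching at random, Phillips and Zheng obtained $\varepsilon$-samples of size
$$O\Big(L^{\frac{2(d-1)}{d+2}}\big(\tfrac1\varepsilon\sqrt{\log(L/\varepsilon)}\big)^{\frac{2d}{d+2}}\Big).\tag{1}$$

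The true size depends on an integer $s$ measuring smoothness. It is 1 for the triangle and Epanechnikov kernels and 2 for the Gaussian. Define
$$M(\varepsilon,L)=\begin{cases}\varepsilon^{-2d/(d+1)}&\text{if }\varepsilon\ge L^{-(d+1)/2},\\[2pt] L^{(d-1)/2}/\varepsilon&\text{if }\varepsilon<L^{-(d+1)/2}\text{ and }d\le 2s+1,\\[2pt] (L^s/\varepsilon)^{2d/(d+2s+1)}&\text{if }\varepsilon<L^{-(d+1)/2}\text{ and }d>2s+1.\end{cases}\tag{2}$$

**Main contributions.**

- For $d\ne2s+1$ we construct $\varepsilon$-samples of size $O(M(\varepsilon,L))$ (Theorem 11). This removes the logarithm from (1) in the plane and lowers the exponent of $1/\varepsilon$ in higher dimensions.
- In the *critical dimension* $d=2s+1$, repeated partial coloring loses a logarithmic factor. A new matching construction (Section 5) reduces the loss to $O(\sqrt{\log\log(1/\varepsilon)})$. We do not know whether this last factor is needed.
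- We prove that $\Omega(M(\varepsilon,L))$ points are necessary, in every dimension and for all $\varepsilon$ and $L$ (Theorem 14). In particular, smoothing helps in the worst case only when $\varepsilon<L^{-(d+1)/2}$.
- For $d\neq 2s+1$, the upper bound needs only a covering number of the data, and one sample serves all widths (Corollary 12).

For $\varepsilon<L^{-(d+1)/2}$ the worst-case sizes are as follows. A star marks a gap of $O(\sqrt{\log\log(1/\varepsilon)})$, and all other entries are tight up to constants.

| kernel | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\ge6$ |
|---|---|---|---|---|---|
| triangle, Epanechnikov | $\sqrt L/\varepsilon$ | $L/\varepsilon$ (\*) | $(L/\varepsilon)^{8/7}$ | $(L/\varepsilon)^{5/4}$ | $(L/\varepsilon)^{2d/(d+3)}$ |
| Gaussian | $\sqrt L/\varepsilon$ | $L/\varepsilon$ | $L^{3/2}/\varepsilon$ | $L^2/\varepsilon$ (\*) | $(L^2/\varepsilon)^{2d/(d+5)}$ |

These are bounds on size. We do not analyze running time.

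## 2 Definitions and Background

For a unit vector $u$ and $b\in\mathbb R$, we write $h=(u,b)$ for the halfspace $\{x:u\cdot x\ge b\}$. Its smoothed version of width $w$ gives a point $p$ the value
$$v_h(p)=\phi\big((u\cdot p-b)/w\big).$$
In [PZ15] the function $\phi$ comes from a kernel $k$, with $\phi(\tau)=1-\frac12k(\tau)$ for $\tau\ge0$ and $\phi(\tau)=\frac12k(-\tau)$ for $\tau<0$. The triangle, Epanechnikov and Gaussian kernels are $(1-\tau)_+$, $(1-\tau^2)_+$ and $e^{-\tau^2}$.

Let $\mathcal H_w$ be the family of all smoothed halfspaces of width $w$, and let $P\subset\mathbb R^d$ be finite. The *error* of a nonempty $Q\subseteq P$ is
$$\sup_h\Big|\frac1{|P|}\sum_{p\in P}v_h(p)-\frac1{|Q|}\sum_{q\in Q}v_h(q)\Big|.$$
If the error is at most $\varepsilon$, then $Q$ is an *$\varepsilon$-sample* of $(P,\mathcal H_w)$. The *discrepancy* of a coloring $\chi:P\to\{-1,1\}$ is $\sup_h|\sum_p\chi(p)v_h(p)|$.

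### 2.1 Halfspaces, Kernels and Ridge Functions

For ordinary halfspaces the optimal sample size is $\Theta(\varepsilon^{-2d/(d+1)})$ [Ale90, Mat95]. The upper bound carries over to smoothed halfspaces by linking [JKPV11, PZ15]. So the first line of (2) was known as an upper bound.

Matchings were used for kernel density estimates by Phillips [Phi13]. Later work gave samples of size close to $\sqrt d/\varepsilon$ for many positive definite kernels [PT20, BR23]. Karnin and Liberty [KL19] obtained size $O(\sqrt d/\varepsilon)$ for certain analytic functions of a bounded inner product, a setting that corresponds to constant $L$. None of the three functions $\phi$ above is analytic.

The closest work concerns the functions $(u\cdot p-b)_+^s$.

- For $s=1$ and $d\ge4$, Matoušek [Mat96] achieved error $O(m^{-1/2-3/(2d)})$ with $m$ equally weighted terms. For the triangle kernel, $\phi$ is a difference of two such functions, so in that case the upper bound in the third line of (2) is essentially his.
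- Siegel [Sie23] achieved error $O(m^{-1/2-(2s+1)/(2d)})$ for all $s$ and $d$ with unequal weights. For $s=1$ he left equal weights in dimensions 2 and 3 open.
- Lower bounds, without a width parameter, appear in [BLM89] and [LLW23]. The latter paper also constructs weighted coresets.

Section 4 builds on the method of Matoušek and Siegel. For $d<2s+1$, Siegel's rate gives weighted sets of size $o(1/\varepsilon)$ at fixed $L$. Our lower bound therefore shows that the lack of weights in (S2) has a real cost.

### 2.2 Tools

We use four published results.

**(F1) Partial coloring** [LM15]. Let $a_1,\dots,a_N\in\mathbb R^n$, $y\in[-1,1]^n$, and $c_i\ge0$ with $\sum_ie^{-c_i^2/16}\le n/16$. Then some $x\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle x-y,a_i\rangle|\le c_i\|a_i\|$ for all $i$. (In [LM15] these coordinates are arbitrarily close to $\pm1$. Compactness gives the form stated here.)

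**(F2) Packing** [Hau95], [Mat99, Chapter 5]. Let $\mu$ be a measure on $\mathbb R^d$ of mass at most 1, and let $0<\eta\le1$. A family of halfspaces whose pairwise symmetric differences have measure greater than $\eta$ has $O(\eta^{-d})$ members.

**(F3) Gram–Schmidt walk** [BDGL18]. Let $a_1,\dots,a_n$ be vectors of norm at most 1, and let $y\in[-1,1]^n$. There is a random $\chi\in\{-1,1\}^n$ such that $\mathbf E\exp\langle\theta,\sum_i(\chi_i-y_i)a_i\rangle\le\exp(20\|\theta\|^2)$ for all $\theta$.

**(F4) Restricted invertibility** [BT87, SS12]. Let $V_1,\dots,V_n$ be unit vectors in a Hilbert space with $\|\sum_i\nu_iV_i\|\le B\|\nu\|$ for all $\nu$. There is a set $I$ of at least $cn/B^2$ indices such that $\|\sum_{i}\nu_iV_i\|\ge c\|\nu\|$ for all $\nu$ supported on $I$. Here $c>0$ is absolute.

## 3 New Definitions

### 3.1 The Order of a Profile

A *profile* is a continuous nondecreasing function $\phi:\mathbb R\to[0,1]$ with limits 0 and 1 at $-\infty$ and $+\infty$. It has *order* $s\ge1$ if $\phi^{(s-1)}$ is locally absolutely continuous and $\phi^{(s)}$ has a right-continuous version of bounded variation on $\mathbb R$. The order is *sharp* if this version has a jump.

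The triangle kernel gives $\phi'=\frac12\mathbf 1_{[-1,1)}$, and the Epanechnikov kernel gives $\phi'(\tau)=|\tau|\mathbf 1_{[-1,1)}(\tau)$. Both have sharp order 1. The Gaussian gives $\phi'(\tau)=|\tau|e^{-\tau^2}$, which has sharp order 2. The logistic function has every order.

If $\phi$ has order $s$, then $\phi,\dots,\phi^{(s)}$ are bounded and $\phi^{(s)}(-\infty)=0$. Hence, for $r\in\{0,s\}$,
$$\phi^{(r)}\big((u\cdot x-b)/w\big)=\int\mathbf 1[u\cdot x\ge b+w\tau]\,d\phi^{(r)}(\tau).\tag{3}$$

Throughout, $d\ge2$, $0<\varepsilon<1$, and $\phi$ has order $s$. Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $d$, $s$ and $\phi$.

### 3.2 Extent and Target Discrepancy

For $L\ge1$, we say that $P$ has *extent* $L$ if it can be covered by at most $(2L)^d$ cubes of side $w$. A subset of a cube of side $\ell\ge w$ has extent $\ell/w$. Put
$$\Delta(x)=x^{\frac12-\frac1{2d}}\min\{1,Lx^{-1/d}\}^s,\qquad D(x)=\sup_{0<x'\le x}\Delta(x'),\qquad \Gamma(x)=\sqrt{\log\log(x+16)}.$$
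The function $\Delta$ increases up to $x=L^d$, where it equals $L^{(d-1)/2}$. Beyond that point it equals $L^sx^{(d-2s-1)/(2d)}$. Thus $M=M(\varepsilon,L)$ is the solution of $D(M)=\varepsilon M$. Since $D(x)/\sqrt x$ is decreasing,
$$\frac{D(m)}m\le\varepsilon\sqrt{M/m}\quad\text{for }m\ge M,\qquad \frac{D(m)}m\ge\varepsilon\sqrt{M/m}\quad\text{for }m\le M.\tag{4}$$

We also use $f_h(x)=(u\cdot x-b)_+^s$ for $h$ in $\mathbb H=S^{d-1}\times[-d,d]$. This space carries its product Riemannian metric and volume. For a function $G$ and an ordered pair $e=(p,q)$, we write $G(e)=G(p)-G(q)$.

## 4 Partial Colorings within Clusters

We first extend the chaining argument of [Mat95] from points to measures. Taylor's formula then reduces smoothed ranges to this case.

**Lemma 1.** *Let $K$ be a constant. For $i\le n$ and $\alpha\le K$, let $\mu_i^\alpha$ be a signed measure on $\mathbb R^d$ of total variation at most 1. Let $y\in[-1,1]^n$, and let $E\subseteq\mathbb R^n$ be a subspace of dimension at most $n/32$. Then there is $x\in[-1,1]^n$, with at least $n/2$ coordinates in $\{-1,1\}$, such that $x-y\perp E$ and*
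$$\Big|\sum_i(x_i-y_i)\mu_i^\alpha(h)\Big|\lesssim n^{\frac12-\frac1{2d}}\quad\text{for all }\alpha\text{ and all halfspaces }h.$$

*Proof.* If $n$ is bounded by a constant, apply (F1) to a basis of $E$ with thresholds 0. So assume that $n$ is large.

Put $\mu=\frac1{Kn}\sum_{i,\alpha}|\mu_i^\alpha|$ and $a^\alpha(h)=(\mu_i^\alpha(h))_i$. Then
$$\|a^\alpha(h)-a^\alpha(h')\|^2\le\sum_i|\mu_i^\alpha|(h\triangle h')\le Kn\,\mu(h\triangle h').$$
Let $\mathcal N_k$ be a maximal family of halfspaces with pairwise $\mu$-distances greater than $2^{-k}$. By (F2), $|\mathcal N_k|\le C_12^{kd}$. Each $h\in\mathcal N_k$ has a parent $h^-\in\mathcal N_{k-1}$ within distance $2^{1-k}$. Let $k_0$ be the largest integer with $KC_12^{k_0d}\le n/64$, and let $k_1=\lceil\log_2n\rceil$.

Apply (F1) with the following thresholds:

- threshold 0 for a basis of $E$ and for the vectors $a^\alpha(h)$ with $h\in\mathcal N_{k_0}$;
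- threshold $4\sqrt{(d+1)(k-k_0)}$ for $a^\alpha(h)-a^\alpha(h^-)$, where $h\in\mathcal N_k$ and $k_0<k\le k_1$.

The hypothesis of (F1) holds because
$$\frac n{32}+\frac n{64}+\frac n{64}\sum_{k\ge1}(2^de^{-d-1})^k\le\frac n{16}.$$
Replacing an arbitrary halfspace by its nearest member of $\mathcal N_{k_1}$ changes the sum in the lemma by at most $2K$. Following parents down to $\mathcal N_{k_0}$, we bound the rest by a constant times
$$\sum_{k>k_0}\sqrt{(k-k_0)\,n2^{-k}}\lesssim\sqrt{n2^{-k_0}}\lesssim n^{\frac12-\frac1{2d}}.\qquad\square$$

For $c,z\in\mathbb R^d$ and an integer $r\ge1$, let $\mu^r_{c,z}$ be the law of $c+\tau(z-c)$, where $\tau\in[0,1]$ has density $r(1-\tau)^{r-1}$. Let $\mu^0_{c,z}$ be the point mass at $z$. Taylor's formula reads
$$\psi(u\cdot z)=\sum_{i<r}\frac{\psi^{(i)}(u\cdot c)}{i!}(u\cdot(z-c))^i+\frac{(u\cdot(z-c))^r}{r!}\int\psi^{(r)}(u\cdot x)\,d\mu^r_{c,z}(x).\tag{5}$$
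Put $c_1=1/\big(32\binom{d+s}d\big)$.

**Lemma 2.** *Let $P$ have $n$ points and extent $L$, and let $y\in[-1,1]^P$. There is $x\in[-1,1]^P$, with at least $n/2$ coordinates in $\{-1,1\}$, such that*
$$\sup_h\Big|\sum_p(x_p-y_p)v_h(p)\Big|\lesssim\Delta(n).$$
*The vector $x$ depends only on $P$, $y$ and $s$.*

*Proof.* If $c_1n<1$, any coloring will do. Otherwise, partition $P$ into at most $k=\lfloor c_1n\rfloor$ clusters so that the largest diameter $\rho$ is as small as possible. Choose a point of each cluster as its center, and let $c_p$ be the center for $p$.

Let $E$ be the space of functions on $P$ that agree with a polynomial of degree less than $s$ on each cluster. Apply Lemma 1, giving each $p$ its point mass and the measures
$$\big((p-c_p)/\rho\big)^\alpha\,\mu^s_{c_p,p}\qquad\text{for all multi-indices }\alpha\text{ with }|\alpha|=s.$$

By (3) with $r=0$, the point masses give the bound $O(n^{1/2-1/(2d)})$.

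Next expand $v_h(p)$ about $c_p$, using (5) with $r=s$. The polynomial part lies in $E$, so it contributes nothing. In the remainder, expand $(u\cdot(p-c_p))^s$ into monomials and use (3) with $r=s$. This gives the bound $O((\rho/w)^sn^{1/2-1/(2d)})$.

If $k<(2L)^d$, then $n\lesssim L^d$ and the first bound suffices. Otherwise, subdividing the covering cubes shows that $\rho\lesssim wLn^{-1/d}$, and the second bound suffices. $\square$

In the critical dimension we also need to round small families of short pairs.

**Lemma 3.** *Let $d=2s+1$. Consider $N$ pairs in $[0,1]^d$, each of length at most $\lambda$, where $N\lambda^d\le1$. For any values $y_e\in[-1,1]$ there are signs $\chi_e$ with*
$$\sup_{h\in\mathbb H}\Big|\sum_e(\chi_e-y_e)f_h(e)\Big|\lesssim\lambda N^{1/d}.$$

*Proof.* It suffices to round half of the pairs within this bound, since repeating the step gives a geometric series. We have $|f_h(e)|\lesssim\lambda$, so we may assume that $N$ is large.

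Cut the cube into at most $c_1N$ grid cells of side $O(N^{-1/d})$, and assign $e=(p,q)$ to a cell containing $p$. Let $E$ consist of the vectors that, on each cell, have the form $(G(e))_e$ for a polynomial $G$ of degree less than $s$.

Let $c$ be the center of the cell of $e$, and put $z_\theta=q+\theta(p-q)$. Write $f_h(e)$ as the integral of the derivative of $f_h$ along this segment, and apply (5) with $r=s-1$. This gives
$$f_h(e)=G(e)+s\,u\cdot(p-q)\int_0^1(u\cdot(z_\theta-c))^{s-1}\mu^{s-1}_{c,z_\theta}(h)\,d\theta,$$
where $G$ has degree less than $s$ and depends only on $h$ and the cell.

The last term has the form $\sum_{|\alpha|=s}u^\alpha\mu_e^\alpha(h)$. The signed measures $\mu_e^\alpha$ do not depend on $h$, and they have total variation $O(\lambda N^{-(s-1)/d})$. Since $\frac12-\frac1{2d}=\frac sd$, Lemma 1 gives the claim. $\square$

## 5 Matchings in the Critical Dimension

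In this section $d=2s+1$, and $P\subset[0,1)^d$ has $n$ points. Here $\Delta(x)$ is constant for $x\ge L^d$, so the rounds of Lemma 2 in that range all cost the same amount.

We avoid this repeated cost by building a matching whose rounding errors can be charged to empty regions of the cube. Where there is no empty region, the error is passed to shorter pairs nearby. The charging is in the spirit of the bound of Bern and Eppstein [BE93] used in [Phi13, PZ15]. Passing errors on is the idea behind sigma-delta quantization [DD03].

Assume that $n$ is larger than a suitable constant, and put
$$J=\lceil\log_2n\rceil,\qquad A=12d^2,\qquad i_0=\lceil A\log_2J\rceil,\qquad j_0=2i_0.$$
Let $\Pi$ be the space of polynomials of degree at most $s$, and let $K=2^d\dim\Pi$.

### 5.1 Helper Pairs

A *cube of level $j$* is a half-open dyadic subcube of $[0,1)^d$ of side $2^{-j}$. It is *empty* if it contains no point of $P$. We write $\kappa R$ for the closed cube concentric with $R$ and $\kappa$ times as wide, and we put $R^*=(4d+1)R$. If $R\subseteq T$, then $R^*\subseteq T^*$.

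The Hilbert curve [But71] orders the cubes of each level. Consecutive cubes touch, and if $R$ precedes $R'$, then the children of $R$ precede those of $R'$. This also orders $P$.

If $R$ has at least two nonempty children, let $\pi(R)$ be the first point of its second nonempty child. The map $\pi$ is injective, because $R$ is the smallest cube containing both $\pi(R)$ and its predecessor.

Let $a_0=\lceil\log_2(2d+2)\rceil$, and let $t$ be a large even constant, fixed below.

- A cube of level $j$ is *full* if none of its subcubes of level $j+t+1$ is empty.
- A cube of level at most $j$ is *$j$-rich* if at least half of its level-$j$ subcubes are full.
- A *$j$-block* is a subcube of level $j+t-a_0$ of a full cube of level $j$.

Index the level-$(j+t)$ subcubes $R_\iota$ of a $j$-block by their positions $\iota\in\{0,\dots,2^{a_0}-1\}^d$. With $\mathbf e_i$ the $i$th unit vector, the block's $d$ *helpers* are the pairs
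$$\big(\pi(R_{\mathbf e_i}),\ \pi(R_{(2d+1)\mathbf e_i})\big),\qquad i=1,\dots,d.$$
The $i$th helper has *level* $j+t$ and *home* $R_{\mathbf e_i}$. Its two points differ by $2^{-j-t}(2d\,\mathbf e_i+\epsilon)$, where $\|\epsilon\|_\infty<1$.

By injectivity of $\pi$, all helpers of all levels are disjoint, and $\pi(R_0)$ belongs to none of them. In particular, *every full cube contains a point that is in no helper.*

**Lemma 4.** *There is a constant $C_2$ such that the following holds for all large even $t$. Given any family of $j$-rich cubes, each member $T$ can be assigned a* kit *of at most $C_22^{3t/2}$ helpers from $j$-blocks inside $T$, with the kits pairwise disjoint. Moreover, for every pair $e$ in $T^*$ of length at most $3d\,2^{-j}$, there are coefficients $|c_{e'}|\le C_22^{-t/2}$ with*
$$G(e)=\sum_{e'\in\operatorname{kit}(T)}c_{e'}G(e')\qquad\text{for all }G\in\Pi.$$

*Proof.* Constants in this proof do not depend on $t$. For nonconstant $G\in\Pi$, put $g=\sup_{T^*}\|\nabla G\|_\infty$.

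The zero set of a nonzero polynomial has measure zero. By scaling and compactness, there is therefore a constant $c>0$ such that $\|\nabla G\|_\infty\le cg$ on less than a quarter of $T$. By equivalence of norms, there is also a constant $r_0$ with this property: when $T$ is cut into $2^{r_0d}$ equal dyadic *cells*, $\nabla G$ varies by at most $cg/6$ in $\|\cdot\|_\infty$ on each cell.

Treat the cubes in order of increasing size. Each will use at most $2^{r_0d+3t/2}$ blocks. If $T$ has level $j-k$, then at most $2\cdot2^{kd}$ earlier cubes meet it. Each block occupies a fraction $2^{-kd-(t-a_0)d}$ of $T$. So for large $t$, the blocks already used cover at most $1/8$ of $T$, and the unused blocks cover at least $3/8$.

Call a cell *usable* if unused blocks cover at least $1/8$ of it. At least a quarter of the cells are usable. Each usable cell contains at least $\frac182^{(t-a_0-r_0)d}\ge2^{3t/2}$ unused blocks. Take $2^{3t/2}$ of them from every usable cell, and let the kit consist of their helpers.

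Given $G$, some usable cell contains a point where $\gamma=\nabla G$ satisfies $\|\gamma\|_\infty=|\gamma_i|>cg$ for some $i$. The $i$th helper $e'$ of each chosen block in that cell satisfies
$$|G(e')|\ge\big(2d-d-\tfrac{3d}6\big)2^{-j-t}|\gamma_i|.$$
Hence
$$\sum_{e'\in\operatorname{kit}(T)}|G(e')|\gtrsim2^{t/2}2^{-j}g\gtrsim2^{t/2}|G(e)|.$$
The linear functional $(G(e'))_{e'}\mapsto G(e)$ is thus well defined on a subspace of $\ell_1$, where it has norm $O(2^{-t/2})$. Its Hahn–Banach extension gives the coefficients. $\square$

We now fix $t$ so that Lemma 4 holds and $C_22^{-t/2}\le1/(4K)$. From here on, constants may depend on $t$.

### 5.2 The Matching and Its Cost

A nonempty cube $R$ of level $j$ is *porous* if $3R$ contains an empty cube of level $j+t+2$. For $j=j_0,\dots,J$ in turn, let $\mathcal A_j$ be the smallest family containing:

- **(A1)** every porous cube of level $j$;
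- **(A2)** the home of every level-$j$ helper already placed in a kit;
- **(A3)** the parent of every member that is not $j$-rich and has level greater than $i_0$.

After defining $\mathcal A_j$, give kits of level $j+t$ to its $j$-rich members by Lemma 4. All members of $\mathcal A_j$ are nonempty, and their levels lie in $[i_0,j]$.

The matching consists of the helpers in kits, together with *ordinary* pairs. The ordinary pairs are formed by pairing the remaining points consecutively in Hilbert order, and at most one point is left over.

Let $(p,q)$ be an ordinary pair with $p$ first. Its *level* is the largest $j$ for which the level-$j$ cubes of $p$ and $q$ are equal or consecutive. Its *home* is the level-$j$ cube of $p$.

Every pair of level $j$ with home $R$, of either kind, lies in $R^*$ and has length at most $3d\,2^{-j}$.

**Lemma 5.** *The home of an ordinary pair is porous. Each cube is home to at most $2^d+1$ pairs.*

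*Proof.* Let $(p,q)$ be ordinary, with level $j$ and home $R$. Some cube $R'$ of level $j+1$ lies strictly between those of $p$ and $q$ in the order. It is a child of the level-$j$ cube of $p$ or of $q$, so $R'\subseteq3R$. All points of $P$ in $R'$ belong to helpers. Hence $R'$ is not full, and so $R$ is porous.

Also, $p$ is the last point of its level-$(j+1)$ cube that is not in a kit. So $R$ is home to at most $2^d$ ordinary pairs. It is home to at most one helper. $\square$

We say that $h$ *crosses* a set if its boundary hyperplane meets the set. For $R\in\mathcal A_j$ of level $i$, define
$$\omega_j(R)=4^{-(j-i)}2^{-i(d-1)},\qquad \sigma^2(h)=\sum_{j=j_0}^J\ \sum_{R\in\mathcal A_j}\omega_j(R)\,\mathbf 1[h\text{ crosses }R^*].$$
The function $\sigma^2$ will bound the variance of our coloring.

**Lemma 6.** *We have $\sigma^2(h)=O(1)$ outside a subset of $\mathbb H$ of measure $O(J^{2-A/2})$.*

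*Proof.* Let $\sigma_0^2$ be the part of the sum coming from those $(R,j)$ that satisfy (A1) or (A3).

Suppose that $T\in\mathcal A_j$ has level $i$ and has a kit. The homes of its helpers lie in $T$. Since $d\ge3$, their total weight is at most
$$C_22^{3t/2}2^{-(j+t)(d-1)}\le\tfrac12\,2^{-j(d-1)}\le\tfrac12\,2^{(j-i)(d-3)}2^{-j(d-1)}=\tfrac12\omega_j(T).$$
Thus $\sigma^2\le\sigma_0^2+\frac12\sigma^2$, and it suffices to bound $\sigma_0^2$.

For each $(R,j)$ counted in $\sigma_0^2$, let $i$ be the level of $R$, let $k=j-i$, and put
$$Z(R,j)=\{x\in3R:\operatorname{dist}(x,P)\ge2^{-j-t-4}\}.$$
Its volume satisfies $|Z(R,j)|\gtrsim|R|$. In case (A1), it contains the middle part of an empty cube of level $j+t+2$. In case (A3), at least half of the level-$j$ subcubes of some child of $R$ contain an empty cube of level $j+t+1$, and we take the middle parts of those empty cubes.

Since $R$ is nonempty, every $x\in Z(R,j)$ satisfies
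$$2^{-i-k-t-4}\le\operatorname{dist}(x,P)\le2\sqrt d\,2^{-i}.$$
So for each fixed $k$, a point lies in $O(k+1)$ of these sets. Define
$$\Phi=\sum_{(R,j)}4^{-k}\mathbf 1_{2R^*},\qquad \Psi=\sum_{(R,j)}4^{-k}\frac{|2R^*|}{|Z(R,j)|}\mathbf 1_{Z(R,j)}.$$
Both functions are supported in a ball of constant radius. We have $\Psi\lesssim\sum_k4^{-k}(k+1)\lesssim1$. We also have $\Phi\lesssim J$ and $\int\Phi=\int\Psi\lesssim1$.

Write $\operatorname{Rad}F(h)$ for the integral of $F$ over the boundary hyperplane of $h$. A hyperplane meeting $R^*$ meets $2R^*$ in area $\gtrsim2^{-i(d-1)}$. With $F=\Phi-\Psi$, it follows that
$$\sigma_0^2\lesssim\operatorname{Rad}\Phi\le O(1)+|\operatorname{Rad}F|.$$

Each summand of $F$ has integral zero and support of diameter $O(\rho)$, where $\rho=2^{-i_0}\le J^{-A}$. Hence $|\widehat F(\xi)|\lesssim\rho\|\xi\|$. Also $\|F\|_2\lesssim J$. Apply the Fourier slice theorem and Plancherel's identity, and split the integral at $\|\xi\|=\rho^{-1/2}$:
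$$\|\operatorname{Rad}F\|_2^2\lesssim\int|\widehat F(\xi)|^2\|\xi\|^{1-d}\,d\xi\lesssim\rho^2\rho^{-3/2}+\rho^{(d-1)/2}J^2\lesssim J^{2-A/2}.$$
Chebyshev's inequality finishes the proof. $\square$

### 5.3 Rounding by Local Moves

Each pair $e$ has a value $x_e\in[-1,1]$, initially 0. We track
$$S(h)=\sum_ex_ef_h(e).$$
The rounding runs in *stages* $j=j_0,\dots,J$. Stage $j$ treats the cubes of $\mathcal A_j$ level by level, from level $j$ up to the coarsest level $i_0$.

Each cube $R\in\mathcal A_j$ holds a list of pairs of level $j$. If $R$ has level $j$, the list consists of the pairs with home $R$. Otherwise it consists of the pairs handed up by the children of $R$. By Lemma 5 and (A2), every pair of level $j$ starts in some list. A pair leaves its list when its value reaches $\pm1$. There are two kinds of *move*.

- **$R$ is not $j$-rich.** While the list has more than $\dim\Pi$ pairs, choose $z\ne0$ supported on it with $\sum_ez_eG(e)=0$ for all $G\in\Pi$. Move $x$ along $z$ or $-z$ until some listed value reaches $\pm1$, as in [BF81]. When at most $\dim\Pi$ pairs remain, hand them to the parent. If $R$ has level $i_0$, *set them aside* instead.
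- **$R$ is $j$-rich.** While the list contains a pair $e$, put $z_e=1$ and $z_{e'}=-c_{e'}$ on the kit of $R$, with the coefficients of Lemma 4. Move $x$ along $z$ or $-z$ until $x_e=\pm1$.

Lists have at most $K$ pairs, so each cube makes at most $K$ moves in a stage. Before its own stage, the value of a helper changes by at most $2K\cdot C_22^{-t/2}\le\frac12$ in total. Thus all values stay in $[-1,1]$.

After rescaling $z$, the two possible results of a move are
$$x+(\chi_R-y_R)z,\qquad\chi_R\in\{-1,1\},$$
where $|y_R|\le1$ and $\|z\|_\infty\le1$. The move adds $(\chi_R-y_R)a_R(h)$ to $S(h)$, where $a_R(h)=\sum_ez_ef_h(e)$. This sum involves $O(1)$ pairs, all inside $R^*$ and of length $O(2^{-j})$.

Let $R$ have level $i$. If $h$ does not cross $R^*$, then $f_h$ agrees on $R^*$ with a member of $\Pi$, so $a_R(h)=0$. If $h$ crosses $R^*$, then $|u\cdot p-b|\lesssim2^{-i}$ for all $p\in R^*$. Therefore
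$$a_R(h)^2\lesssim\omega_j(R)\,\mathbf 1[h\text{ crosses }R^*],\qquad |a_R'(h)|\lesssim2^{-i(s-1)}\,\mathbf 1[h\text{ crosses }R^*].\tag{6}$$
Here $a_R'$ is the derivative along any unit-speed path in $\mathbb H$, which exists almost everywhere on the path.

We group the moves into *batches*. For fixed $j$ and $i$, make $K$ sweeps, in each of which every cube proposes at most one move. Split each sweep according to the ancestor of level $\lceil\log_2J\rceil$. For large $n$ there are at most $W=J^{d+3}$ batches in all. The moves in one batch involve disjoint sets of pairs.

For a batch, let $a(h)=(a_R(h))_R$. A hyperplane meets $R^*$ for only $O((2^i/J)^{d-1})$ cubes $R$ of the batch. Since $d-1=2s\ge2$, (6) gives
$$\|a(h)\|\lesssim1/J,\qquad\|a(h)-a(h')\|\lesssim2^j\operatorname{dist}(h,h').\tag{7}$$
Whatever signs are chosen, we also have
$$\sum_{\text{batches}}\|a(h)\|^2\lesssim\sigma^2(h).\tag{8}$$

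### 5.4 From Most Halfspaces to All Halfspaces

By (8) and Lemma 6, random signs keep $S(h)$ small for most $h$. To control the other halfspaces, we nearly freeze $S(h)$ wherever it has become large. This resembles the treatment of tight constraints in [LM15]. A few moves must be cancelled to make the freezing possible.

Put
$$\Lambda=JW,\qquad\delta_j=2^{-j}/\Lambda,\qquad\lambda=C_3\sqrt{\log J},$$
where $C_3$ is a large constant. Let $\mathcal N_j$ be a maximal $\delta_j$-separated subset of $\mathbb H$. A batch in stage $j$ is carried out as follows.

1. Call $h\in\mathcal N_j$ *frozen* if currently $|S(h)|>\lambda+1$. Let $E$ be the span of the vectors $a(h)$ for frozen $h$, and let $\operatorname{pr}_E$ be the orthogonal projection onto $E$.
2. Let $\mathbf e_R$ be the coordinate vector of $R$. If $\|\operatorname{pr}_E\mathbf e_R\|>1/\Lambda$, cancel the move of $R$ and set aside its whole list. Since $\sum_R\|\operatorname{pr}_E\mathbf e_R\|^2=\dim E$, at most $\Lambda^2\dim E$ moves are cancelled.
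3. Choose the signs of the other moves by (F3), applied to the vectors $\frac1{\sqrt2}(\mathbf e_R,\Lambda\operatorname{pr}_E\mathbf e_R)$ with starting values $y_R$.

Let $\zeta_R=\chi_R-y_R$, with $\zeta_R=0$ for cancelled moves. The batch adds $X(h)=\langle a(h),\zeta\rangle$ to $S(h)$. Conditionally on the past, (F3) gives
$$\mathbf E\,e^{\langle\theta,\zeta\rangle}\le e^{40\|\theta\|^2}\ \text{ for all }\theta,\qquad \mathbf E\,e^{\langle\theta,\zeta\rangle}\le e^{40\|\theta\|^2/\Lambda^2}\ \text{ for }\theta\in E.\tag{9}$$

**Lemma 7.** *With positive probability, the process ends with $\sup_{\mathbb H}|S|\le\lambda+6$, and each stage $j$ sets aside $O(J^{-d}2^{jd})$ pairs.*

*Proof.* We first show that, with probability $1-o(1)$, every batch satisfies the following, where $j$ is its stage:

1. $|X(h)|\le1$ for all $h\in\mathcal N_j$;
2. $|X(h)|\le1/W$ for all frozen $h$;
3. $|X(h)-X(h')|\le1/W$ whenever $\operatorname{dist}(h,h')\le\delta_j$.

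By (7) and (9), each single inequality in items 1 and 2 fails with probability $e^{-\Omega(J^2)}$.

For item 3, take a net of $\mathbb H$ of mesh $2^{-(d+2)J}$. For two net points within distance $2\delta_j$, we have $\|a(h)-a(h')\|\lesssim1/(JW)$. So their values of $X$ differ by more than $1/(2W)$ with probability $e^{-\Omega(J^2)}$. Since $\|\zeta\|\le2\cdot2^{Jd/2}$, (7) shows that moving to the nearest net point changes $X$ by $O(2^{-J})$, which is at most $1/(4W)$.

There are $2^{O(J)}$ events in all, so a union bound proves the claim.

Next let $B$ be the set of $h\in\mathbb H$ such that $|S(h)|>\lambda$ after some batch. For fixed $h$ and real $\theta$, (9) shows that
$$\exp\Big(\theta S(h)-40\theta^2\sum_{\text{batches so far}}\|a(h)\|^2\Big)$$
is a supermartingale. Suppose that $h$ is outside the exceptional set of Lemma 6. Then (8) and the maximal inequality give
$$\Pr[h\in B]\le2e^{-c\lambda^2}\le J^{-A}$$
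for large $C_3$. By Fubini's theorem, $\mathbf E|B|\lesssim J^{2-A/2}$. By Markov's inequality, there is an outcome in which items 1–3 always hold and $|B|\lesssim J^{2-A/2}$. Fix such an outcome.

The radii $\delta_j$ decrease with $j$. Summing item 3 over the batches so far, we get, throughout stage $j$,
$$|S(h)-S(h')|\le1\quad\text{whenever }\operatorname{dist}(h,h')\le\delta_j.\tag{10}$$

Compare any $h$ with its nearest point of $\mathcal N_j$. Every batch changes $S(h)$ by at most 2. If $|S(h)|>\lambda+2$, then the net point is frozen by (10), and the change is at most $2/W$. Starting from the last time at which $|S(h)|\le\lambda+2$, we conclude that $|S(h)|\le\lambda+6$ at the end.

By (10), the balls of radius $\delta_j/2$ about frozen points lie in $B$. They have disjoint interiors, and $\mathbb H$ has dimension $d$. Hence $\dim E\lesssim|B|\delta_j^{-d}$. The number of pairs set aside in stage $j$ is therefore at most a constant times
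$$W\Lambda^{d+2}J^{2-A/2}\,2^{jd}+2^{i_0d}.$$
The first term is at most $J^{-d}2^{jd}$, because $A/2=6d^2\ge d^2+8d+13$ for $d\ge3$. So is the second, because $j\ge2i_0$. $\square$

**Theorem 8.** *Let $d=2s+1$. Every set $P$ of $n$ points in $[0,1)^d$ has a coloring $\chi$ with*
$$\sup_{h\in\mathbb H}\Big|\sum_p\chi(p)f_h(p)\Big|\lesssim\Gamma(n).$$

*Proof.* We use induction on $n$. For bounded $n$ the claim is trivial, so let $n$ be large and take the outcome of Lemma 7.

Round the pairs set aside in stage $j$ by Lemma 3. This costs $O(2^{-j}(J^{-d}2^{jd})^{1/d})=O(1/J)$ for each stage, and so $O(1)$ in total. Round all pairs of level greater than $J$ arbitrarily, at total cost $O(n2^{-J})=O(1)$.

Every pair $e=(p,q)$ of level at least $j_0$ now has a sign $x_e$. Put $\chi(p)=x_e$ and $\chi(q)=-x_e$, and color the unmatched point, if there is one, arbitrarily. These points contribute at most $\lambda+O(1)\le C\,\Gamma(n)$.

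By Lemma 5, the pairs of level below $j_0$ contain $n'\lesssim2^{j_0d}=(\log n)^{O(1)}$ points. For large $n$ we have $n'<n$ and $\Gamma(n')\le\Gamma(n)/2$. Coloring these points by induction completes the proof. $\square$

## 6 Constructing $\varepsilon$-Samples for Smoothed Halfspaces

### 6.1 Discrepancy Bounds

**Theorem 9.** *Let $P$ have $n$ points and extent $L$.*

*(a) If $d\ne2s+1$, then $P$ has a coloring of discrepancy $O(D(n))$, which depends only on $P$ and $s$.*

*(b) In every dimension, $P$ has a coloring of discrepancy $O(n^{1/2-1/(2d)})$.*

*(c) If $d=2s+1$ and $P$ lies in a cube of side $Lw$, then $P$ has a coloring of discrepancy $O(L^s\,\Gamma(n))$.*

*Proof.* Start from $y=0$, and apply Lemma 2 repeatedly to the points whose values are still fractional. Their numbers satisfy $n_{i+1}\le n_i/2$, and the discrepancy is $O(\sum_i\Delta(n_i))$. This gives (b).

If $d\ne2s+1$, then on each side of $L^d$ the function $\Delta$ is a power function with nonzero exponent. So both parts of the sum are dominated by geometric series, and each is $O(D(n))$. This gives (a).

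For (c), scale so that $P\subset[0,\frac12]^d$ and $w=1/(2L)$. Fix $h=(u,b)$ and put $\psi(\tau)=\phi((\tau-b)/w)$. For $|\tau|\le\sqrt d$, Taylor's formula at $-\sqrt d$ gives
$$\psi(\tau)=G(\tau)+\frac1{s!}\int_{(-\sqrt d,\sqrt d]}(\tau-b')_+^s\,d\psi^{(s)}(b').$$
The measure $d\psi^{(s)}$ has total variation $O(L^s)$. The polynomial $G$ has degree at most $s$ and coefficients $O(L^s)$. It is therefore a combination, with coefficients $O(L^s)$, of the functions $(\tau-b')^s$ for $s+1$ fixed values $b'\in[-d,-\sqrt d]$.

So on $P$, the function $v_h$ is a mixture of the functions $f_{(u,b')}$, with $(u,b')\in\mathbb H$, of total absolute weight $O(L^s)$. Now apply Theorem 8. $\square$

### 6.2 From Colorings to $\varepsilon$-Samples

We convert colorings to samples by the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [LSV86].

**Lemma 10.** *Suppose that for every $n$, every subset of $P$ with at most $n$ points has a coloring of discrepancy at most $U(n)$. Then for each integer $1\le m\le|P|$, some $m$-point subset has error at most*
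$$\frac1m\Big(1+2\sum_{i\ge1}2^{-i}U(2^im)\Big).$$

*Proof.* Letting $b\to-\infty$ shows that $|\sum_p\chi(p)|$ is at most the discrepancy of $\chi$. So a coloring of an even number of points can be made to have sum zero by flipping signs, while at most doubling its discrepancy.

Choose $I$ with $2^I\ge|P|$. Round each entry of the constant vector $m/|P|$ up or down to a multiple of $2^{-I}$, keeping the sum equal to $m$. The resulting vector $z$ is within $\ell_1$-distance 1 of the original.

For $i=I,\dots,1$, let $O$ be the set of points $p$ for which $2^iz_p$ is odd. Since $\sum_p2^iz_p=2^im$, the size of $O$ is even and at most $2^im$. Add $2^{-i}\chi$ to $z$, where $\chi$ is a coloring of $O$ with sum zero and discrepancy at most $2U(2^im)$. The entries stay in $[0,1]$, keep their sum, and become multiples of $2^{1-i}$.

At the end, $z$ is the indicator vector of the required subset. $\square$

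**Theorem 11.** *Let $\phi$ have order $s$, let $P\subset\mathbb R^d$ lie in a cube of side $\ell\ge w$, and put $L=\ell/w$. If $d\ne2s+1$ or $\varepsilon\ge L^{-(d+1)/2}$, then $(P,\mathcal H_w)$ has an $\varepsilon$-sample of size*
$$O(M(\varepsilon,L)).$$
*In the remaining case it has one of size*
$$O\Big(M(\varepsilon,L)\sqrt{\log\log(16+1/\varepsilon)}\Big).$$

*Proof.* Whenever the chosen $m$ exceeds $|P|$, take $Q=P$.

Let $d\ne2s+1$. We have $D(2^im)\le2^{i/2}D(m)$. So Theorem 9(a) and Lemma 10 give $m$ points with error $O(D(m)/m)$. By (4), some $m=O(M)$ suffices.

If $\varepsilon\ge L^{-(d+1)/2}$, then Theorem 9(b) similarly gives error $O(m^{-1/2-1/(2d)})$. Again $m=O(M)$ suffices.

In the remaining case, Theorem 9(c) gives error $O(L^s\Gamma(m)/m)$. Here $M=L^s/\varepsilon\le\varepsilon^{-2}$. So $m=\lceil CM\,\Gamma(1/\varepsilon)\rceil$ suffices for a large constant $C$. $\square$

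### 6.3 Adaptive Bounds for Clustered Data

For data covered by $k$ cubes of side $\ell_k$, Phillips and Zheng replace $\ell$ in (1) by $\max\{k-1,k\ell_k\}$. In our bound the number of clusters enters only through $k^{1/d}$. The following answers (S3) outside the critical dimension.

**Corollary 12.** *Let $d\ne2s+1$. For every finite $P$ and $1\le m\le|P|$, there is one $m$-point subset with the following property. For every width $w$ and every $L$ such that $P$ has extent $L$ at that width, it is an $\varepsilon$-sample of $(P,\mathcal H_w)$ whenever $m\ge C\,M(\varepsilon,L)$. If $P$ is covered by $k$ cubes of side $\ell_k$, one may take $L=k^{1/d}\max\{1,\ell_k/w\}$.*

*Proof.* The first case in the proof of Theorem 11 uses only the extent of $P$, and none of its choices depends on $w$. For the last claim, note that $k\lceil\ell_k/w\rceil^d\le(2L)^d$. $\square$

## 7 Lower Bounds for Smoothed Halfspaces

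Scale so that $\ell=1$ and $w=1/L\le1$. We follow the Fourier method of discrepancy theory [BC87]. Its usual form needs a lower bound on a Fourier transform, but $\widehat{\phi'}$ can have infinitely many zeros, as it does for the triangle kernel. Restricted invertibility lets us work with an upper bound alone.

**Lemma 13.** *Let $x\ge1$, and suppose that $x\le L^d$ or that the order $s$ is sharp. There is a set $Y\subset[0,1]^d$ with $2\le|Y|\le2x$ such that*
$$\sup_h\Big|\sum_{p\in Y}\nu_pv_h(p)\Big|\gtrsim\Delta(x)$$
*whenever $\sum_p\nu_p=0$ and $|\nu_p|\ge1$ for all but at most one $p$.*

*Proof.* If $x$ is bounded by a constant, take two points at distance 1. The supremum is then at least $\sup_\tau(\phi(\tau+1)-\phi(\tau))>0$. So assume that $x$ is large.

Fix a nonzero smooth function $\eta$ supported in $[-1,1]$ whose moments of orders $0,\dots,d+s$ vanish. For $0<\delta\le1$, put
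$$\psi(\tau)=\int\phi\big((\tau-\delta y)/w\big)\eta(y)\,dy,\qquad\kappa=\min\{1,\delta/w\}^s.$$
Let $\tau_0$ be a jump point of $\phi^{(s)}$, or 0 if there is none. Put $b_0=\sqrt d+|\tau_0|+1$. For $p\in[0,1]^d$, regard $V_p(u,b)=\psi(u\cdot p-b)$ as an element of $L^2(S^{d-1}\times[-b_0,b_0])$.

*The vectors are long.* As $\delta/w\to\infty$, we have
$$\psi(\delta z)\to\int_{-\infty}^z\eta.$$
Suppose instead that $\delta/w\to0$ and that $\phi^{(s)}$ jumps by $\gamma\ne0$ at $\tau_0$. Then $\phi(\tau_0+z)$ is a polynomial of degree at most $s$, plus $\gamma z_+^s/s!+o(|z|^s)$. The polynomial is annihilated by $\eta$, so
$$\kappa^{-1}\psi(w\tau_0+\delta z)\to\frac\gamma{s!}\int(z-y)_+^s\eta(y)\,dy.$$
Both limits are nonzero multiples of repeated primitives of $\eta$, so neither vanishes identically on $[-1,1]$. By Fatou's lemma, there is a constant $C_0>1$ such that
$$\|V_p\|^2\gtrsim\delta\kappa^2\tag{11}$$
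if $\delta\ge C_0w$, and also if the order is sharp and $\delta\le w/C_0$.

Choose $\delta=x^{-1/d}$ if $x^{-1/d}\le w/C_0$, and $\delta=C_0^2x^{-1/d}$ otherwise. The first case forces $x>L^d$, so the order is then sharp. Hence (11) holds in both cases. Let $Y_0=\delta\mathbb Z^d\cap(0,1]^d$. Then $x\lesssim|Y_0|\le x$.

*Their combinations are not too long.* We have $|\widehat{\phi'}(\tau)|\lesssim\min\{1,|\tau|^{-s}\}$ and $|\widehat\eta(\tau)|\lesssim\min\{|\tau|,|\tau|^{-1}\}^{d+s+1}$. Hence
$$|\widehat\psi(\tau)|=\frac{|\widehat{\phi'}(w\tau)|\,|\widehat\eta(\delta\tau)|}{|\tau|}\lesssim\delta\kappa\min\{|\delta\tau|,|\delta\tau|^{-1}\}^d.$$
For $\nu\in\mathbb R^{Y_0}$, put $\widehat\nu(\xi)=\sum_p\nu_pe^{-i\xi\cdot p}$. Extend the integral over $b$ to all of $\mathbb R$, and use Plancherel's identity and polar coordinates:
$$\begin{aligned}\Big\|\sum_p\nu_pV_p\Big\|^2&\lesssim\int_{\mathbb R^d}|\widehat\nu(\xi)|^2\,|\widehat\psi(\|\xi\|)|^2\,\|\xi\|^{1-d}\,d\xi\\&\lesssim\delta^{d+1}\kappa^2\int_{\mathbb R^d}\frac{|\widehat\nu(\xi)|^2}{(1+\delta\|\xi\|)^{2d}}\,d\xi\ \lesssim\ \delta\kappa^2\|\nu\|^2.\end{aligned}\tag{12}$$
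The last step holds because $\widehat\nu$ has period $2\pi/\delta$ in each coordinate, and its mean square over a period cell is $\|\nu\|^2$.

By (11) and (12), the normalized vectors satisfy the hypothesis of (F4) with $B=O(1)$. So there is $Y\subseteq Y_0$ with $|Y|\gtrsim x$ such that $\|\sum_p\nu_pV_p\|\gtrsim\sqrt\delta\,\kappa\|\nu\|$ for all $\nu$ supported on $Y$.

Each value of $\sum_p\nu_pV_p$ is an integral of values of $\sum_p\nu_pv_h(p)$ against $\eta$. For $\nu$ as in the statement, it follows that
$$\sup_h\Big|\sum_p\nu_pv_h(p)\Big|\gtrsim\Big\|\sum_p\nu_pV_p\Big\|\gtrsim\sqrt{\delta x}\,\kappa\gtrsim\Delta(x).\qquad\square$$

**Theorem 14.** *Let $\phi$ have order $s$, and assume that the order is sharp if $d>2s+1$. For all $\ell\ge w>0$ and $0<\varepsilon<1$, there is a finite set $P$ in a cube of side $\ell$ such that every $\varepsilon$-sample of $(P,\mathcal H_w)$ has $\Omega(M(\varepsilon,\ell/w))$ points.*

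*Proof.* Let $m=\lfloor cM\rfloor$ for a small constant $0<c<1$. If $m=0$ there is nothing to prove. Put $x=m$ if $d>2s+1$, and $x=\min\{m,L^d\}$ otherwise. Then $\Delta(x)=D(m)$, and Lemma 13 gives a set $Y$ of at most $2m$ points.

Form a multiset $P$ of exactly $2m$ points from $Y$ by repeating one point $p_0$. Let $Q\subseteq P$ with $1\le|Q|\le m$. For $p\in Y$, define
$$\nu_p=2m\big(\text{fraction of }Q\text{ at }p-\text{fraction of }P\text{ at }p\big).$$
These numbers sum to zero. For $p\ne p_0$, either $\nu_p=-1$ or $\nu_p=2m/|Q|-1\ge1$. By Lemma 13 and (4), the error of $Q$ is at least a constant times
$$D(m)/m\ge\varepsilon/\sqrt c.$$
For small $c$, the error therefore exceeds $2\varepsilon$.

Finally, replace the copies of $p_0$ by distinct points of the cube close to $p_0$. Since $\phi$ is uniformly continuous, every nonempty subset of at most $m$ points still has error greater than $\varepsilon$. $\square$

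Theorems 11 and 14 together give the table in Section 1. In the planar case of (S1), the worst-case number of locations to store is $\Theta\big(\min\{\varepsilon^{-4/3},\sqrt{\ell/w}/\varepsilon\}\big)$ for all three kernels. For a profile of every order, such as the logistic function, we may take $s=d$. The size is then $\Theta\big(\min\{\varepsilon^{-2d/(d+1)},(\ell/w)^{(d-1)/2}/\varepsilon\}\big)$ in every dimension $d\ge2$.
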